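# The Complexity of Absolute Value Equations with One or Two Exceptional Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equation $Ax+B|x|=b$ with rational data can be solved in polynomial time when all singular values of $A^{-1}B$ are below 1. We study what happens when a few of them are not. With one exception, a polynomial algorithm decides whether the equation is solvable for every $b$ and, if so, solves it exactly. With two exceptions, this decision problem is $\Pi_2^p$-complete, and solving an equation known to be solvable for every $b$ is NP-hard. If solvability is guaranteed by strict copositivity of the associated complementarity matrix, then finding an exact solution with two exceptions is PPAD-complete, and it is CLS-complete when that matrix is symmetric. It follows that recognizing Q-matrices is $\Pi_2^p$-complete, and that finding a KKT point of a box-constrained quadratic program with at most two negative eigenvalues is CLS-complete.

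**Key words:** Absolute value equations; singular values; linear complementarity; Q-matrices; quadratic programming; computational complexity.

## 1 Introduction

Let $A,B\in\Re^{n\times n}$ and $b\in\Re^n$. The subject of this paper is the absolute value equation (AVE)

$$Ax+B|x|=b, \tag{1}$$

which goes back to Rohn [16] and is surveyed in [10]. Deciding its solvability is NP-hard [13], so algorithms are analyzed under assumptions on $A$ and $B$. Following Caccetta, Qu and Zhou [3], Jiang [11] proved global and local quadratic convergence of a smoothing Newton method when $\sigma_{\min}(A)>\sigma_{\max}(B)$. We ask in how many directions this condition may fail before the equation becomes hard.

Define the *defect* of $(A,B)$ as the number of nonpositive eigenvalues of $AA^T-BB^T$. For invertible $A$, it is the number of singular values of $A^{-1}B$ that are at least 1. The assumption of [11] implies defect 0. If $A-B$ is invertible, then $x$ solves Eq. 1 exactly when $z=x_+$ and $Mz+q=(-x)_+$. Thus Eq. 1 is equivalent to the linear complementarity problem LCP$(M,q)$:

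$$0\le z\perp Mz+q\ge0,\qquad M:=(A-B)^{-1}(A+B),\quad q:=-(A-B)^{-1}b. \tag{2}$$

Since $(A-B)(M+M^T)(A-B)^T=2(AA^T-BB^T)$, the defect also counts the nonpositive eigenvalues of $M+M^T$.

We call $(A,B)$ *surjective* if Eq. 1 is solvable for every $b$. In Eq. 2 this says that $M$ is a Q-matrix [4]. We call $(A,B)$ *strictly copositive* if $M$ exists and $z^TMz>0$ for all nonzero $z\ge0$. Such pairs are surjective. Our results are as follows.

| Problem | Defect $\le1$ | Defect $\le2$ |
|---|---|---|
| Decide solvability for a given $b$ | NP-complete | NP-complete |
| Decide surjectivity | polynomial | $\Pi_2^p$-complete |
| Solve, given a surjective pair | polynomial | NP-hard |
| Solve, given a strictly copositive pair | polynomial | PPAD-complete |
| The same, with $M$ symmetric | polynomial | CLS-complete |

In the last column we may take $A=I$, with two singular values of $B$ arbitrarily close to 1 and all others arbitrarily close to 0.

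The main results are the $\Pi_2^p$ and CLS entries. Finite tests for Q-matrices are known (see [5]), but we are not aware of an earlier determination of the complexity of this problem, even without a bound on the defect. Fearnley, Goldberg, Hollender and Savani [9] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. Their theorem does not bound the number of negative eigenvalues, and we show that two suffice. For global minimization, one negative eigenvalue already gives NP-hardness, by Pardalos and Vavasis [15], and the first row is an analogue of their result. The PPAD entry is a short consequence of a theorem of Mehta [14]. Our algorithm uses bisection over convex subproblems, as does the method for rank-one games in [1]. A different measure of nonmonotonicity, the handicap, is studied in [6].

All input data are rational, "size" means binary length, and solutions are exact. We write $a_+:=\max\{a,0\}$. Positive parts, absolute values and inequalities are taken entrywise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. For the classes PPAD and CLS $=$ PPAD $\cap$ PLS we refer to [8]. A search problem with a promise is called complete for a class if it reduces to a problem in the class, and every problem in the class reduces to instances satisfying the promise.

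## 2 Algorithm and Complexity

We first recall the case of defect 0.

**Lemma 1** *If $(A,B)$ has defect 0, then Eq. 1 has a unique solution. It is a Lipschitz function of $b$ and can be computed in polynomial time.*

**Proof.** The matrix $A$ is invertible and $\|A^{-1}B\|<1$, so the contraction principle gives the first two assertions. Moreover, $A-B$ is invertible and $M+M^T$ is positive definite. Hence Eq. 2 can be solved in polynomial time [12]. □

**Assumption 1** *The pair $(A,B)$ has defect at most 1.*

Under Assumption 1, symmetric Gaussian elimination gives, in polynomial time, an invertible rational $T$ such that $T(AA^T-BB^T)T^T$ is diagonal with its first $n-1$ diagonal entries positive. Let $T_1$ consist of the first $n-1$ rows of $T$, and let $\omega^T$ be the last row. Compute $p\ne0$ with $T_1Ap=0$, and set

$$\tilde A:=\begin{pmatrix}T_1A\\ p^T\end{pmatrix},\qquad \tilde B:=\begin{pmatrix}T_1B\\ 0\end{pmatrix}.$$

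The matrix $\tilde A\tilde A^T-\tilde B\tilde B^T$ is block diagonal with blocks $T_1(AA^T-BB^T)T_1^T$ and $\|p\|^2$. So $(\tilde A,\tilde B)$ has defect 0, and for $t\in\Re$ we can define $x_b(t)$ and $g_b(t)$ by

$$\tilde Ax_b(t)+\tilde B|x_b(t)|=\begin{pmatrix}T_1b\\ t\end{pmatrix},\qquad g_b(t):=\omega^T\big(Ax_b(t)+B|x_b(t)|-b\big). \tag{3}$$

**Lemma 2** *Under Assumption 1, the following statements hold. (i) The solutions of Eq. 1 are the points $x_b(t)$ with $g_b(t)=0$. (ii) The pair $(A,B)$ is surjective if and only if $g_0(1)g_0(-1)<0$. (iii) The function $g_b$ is continuous and piecewise affine. One can compute in polynomial time an integer $H$ such that its breakpoints, and the roots of its nonconstant affine pieces, have numerators and denominators of modulus less than $H$.*

**Proof.** For (i), multiply Eq. 1 by $T$ and put $t=p^Tx$.

For (ii), homogeneity gives $g_0(\pm t)=t\,g_0(\pm1)$ for $t\ge0$, and Lemma 1 shows that $g_b$ is continuous and $g_b-g_0$ is bounded. If $g_0(1)g_0(-1)<0$, every $g_b$ therefore has a zero. Conversely, choose $b$ with $T_1b=0$ and $\omega^Tb=\pm1$. Then $g_b=g_0\mp1$. So surjectivity forces $g_0$ to take both signs, which means $g_0(1)g_0(-1)<0$.

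For (iii), let $D$ be diagonal with entries $\pm1$. The vector $x^D(t):=(\tilde A+\tilde BD)^{-1}(T_1b,t)$ is affine in $t$, and $x_b(t)=x^D(t)$ on the interval where $Dx^D(t)\ge0$. These intervals cover $\Re$. Cramer's rule bounds the sizes of the coefficients of all $x^D$ by an explicit polynomial in the input size, and this gives $H$. □

**Algorithm 1** *(A Bisection Method)*

**Step 0** *Compute $T$, $p$ and $H$.*

**Step 1** *If $g_0(1)g_0(-1)\ge0$, report that $(A,B)$ is not surjective and stop. Otherwise set $[l,u]:=[-H,H]$.*

**Step 2** *While $u-l\ge H^{-2}$, replace $[l,u]$ by one of its halves so that $g_b(l)g_b(u)\le0$.*

**Step 3** *If $[l,u]$ contains a fraction with denominator less than $H$, cut the interval there and keep a part with $g_b(l)g_b(u)\le0$.*

**Step 4** *Find a zero $t$ of $g_b$ in $[l,u]$ by linear interpolation, and return $x_b(t)$.*

**Theorem 1** *Under Assumption 1, Algorithm 1 decides in polynomial time whether $(A,B)$ is surjective. If it is, the algorithm returns a solution of Eq. 1.*

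**Proof.** Step 1 is correct by Lemma 2(ii). If the algorithm continues, the two unbounded pieces of $g_b$ have slopes $g_0(1)$ and $-g_0(-1)$. By Lemma 2(iii), $g_b(\pm H)$ has the sign of $g_0(\pm1)$, so bisection can start.

After $O(\log H)$ halvings, the interval contains at most one fraction with denominator less than $H$. Continued fractions find it in polynomial time [17, Chapter 6]. After Step 3 no breakpoint lies in the interior of the interval, so Step 4 is exact. Every evaluation of $g_b$ takes polynomial time by Lemma 1. □

## 3 Hard Instances

Fix a rational $\delta\in(0,1)$. For $k\in\{1,2\}$, let $B_k:=-diag\{1,\dots,1,0,\dots,0\}$ with $k$ ones, and let $M_k:=I+B_k$. We call Eq. 1 *$k$-critical* if $A=I$ and $\|B-B_k\|\le\delta$. In that case $\sigma_1(B)\le1+\delta$ and $\sigma_{k+1}(B)\le\delta$, so the defect is at most $k$.

**Lemma 3** *If $\|M-M_k\|\le\delta/4$, then LCP$(M,q)$ is the problem Eq. 2 of a $k$-critical AVE.*

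**Proof.** Take $A=I$, $B=I-2(M+I)^{-1}$ and $b=-2(M+I)^{-1}q$. Then Eq. 2 returns $M$ and $q$. Also $B-B_k=2(M+I)^{-1}(M-M_k)(M_k+I)^{-1}$, which has norm at most $2\cdot\frac43\cdot\frac\delta4\le\delta$. □

For positive diagonal $D_1,D_2$, the solutions of LCP$(D_1MD_2,D_1q)$ are those of LCP$(M,q)$ multiplied by $D_2^{-1}$. It is therefore enough to construct matrices that can be scaled to within $\delta/4$ of $M_k$.

### 3.1 Circuits

A *circuit* with input $t\in\Re^k$, gate values $z\in\Re^m$ and output $G$ is a system

$$a=c+Ut+Nz,\qquad z=a_+,\qquad G=c^0+U^0t+Vz, \tag{4}$$

where $N$ is strictly lower triangular. It defines continuous functions $a(t)$, $z(t)$ and $G(t)$. The entries of $c$ and $c^0$ are the *offsets*. A *wire* is an affine function of $(t,z)$. Each of the operations

$$\max\{a,a'\}=a'+(a-a')_+,\qquad \min\{a,a'\}=a-(a-a')_+,\qquad |a|=2a_+-a$$

is implemented as written, with one gate. For $s\in[0,1]^m$, the *formal gradient* $\nabla_s$ of a wire with respect to $t$ is given by the chain rule with $\nabla_sz_i:=s_i\nabla_sa_i$.

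**Lemma 4** *Given a Boolean circuit with $r$ inputs, one can build in polynomial time a circuit with scalar input $y$ that has the following properties on $[0,2^r]$. (i) One wire equals the distance $\psi(y)$ from $y$ to the nearest integer, and $|\nabla_s\psi|\le1$ for all $s$. (ii) If $\psi(y)\ge1/16$, other wires carry the binary digits of $\lfloor y\rfloor$ and the outputs of the Boolean circuit on these digits. These wires are locally constant, and every gate used to compute them has $|a_i|\ge1/2$.*

**Proof.** Put $y_r=y$ and $y_l=|y_{l+1}-2^l|$ for $l=r-1,\dots,0$. Each step preserves the distance to the integers, and $y_0\in[0,1]$. So $\psi=\frac12-|y_0-\frac12|$. Each absolute value multiplies the formal derivative by a number in $[-1,1]$. This proves (i).

Let $\theta(a):=(a+\frac12)_+-(a-\frac12)_+$. The digits are computed, from the highest down, by

$$\beta_l=\theta\Big(16\big(y-2^l-\textstyle\sum_{j>l}2^j\beta_j\big)\Big).$$

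The NAND of two bits is $\theta(3-2\beta-2\beta')$. Every argument of $\theta$ here has modulus at least 1, which proves (ii). □

The next encoding is essentially that of [14].

**Lemma 5** *For a circuit with $k$ inputs and $k$ outputs, let*

$$M:=\begin{pmatrix}U^0&V\\-U&I-N\end{pmatrix},\qquad q:=\begin{pmatrix}c^0\\-c\end{pmatrix}.$$

*The solutions of LCP$(M,q)$ are the points $(t,z(t))$ with*

$$0\le t\perp G(t)\ge0. \tag{5}$$

*The matrix $M$ can be scaled in polynomial time to within $\delta/4$ of $M_k$.*

**Proof.** The last $m$ conditions read $0\le z\perp z-a\ge0$, that is, $z=a_+$. The first $k$ conditions are then Eq. 5.

With $D=diag\{K^{-1},\dots,K^{-m}\}$, the matrix $DND^{-1}$ has entries $K^{j-i}N_{ij}$, $j<i$. Choose $K$ large. Then use $D_1=diag\{\zeta I_k,D\}$ and $D_2=diag\{\zeta I_k,D^{-1}\}$ with $\zeta>0$ small. Numbers $K,\zeta$ of polynomial size suffice. □

We can now see that the surjectivity in Theorem 1 is needed.

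**Theorem 2** *Deciding whether Eq. 1 is solvable is NP-complete, even for 1-critical equations.*

**Proof.** For membership in NP, guess the signs of $x$ and solve a linear program.

Given a Boolean formula $\varphi$ in $r$ variables, use Lemma 4 to build $G(t)=\min\{\psi(t)-\frac14,\ \varphi-\frac12,\ 2^r-t\}$, where $\varphi$ also denotes the corresponding wire. Since $G(0)<0$, Eq. 5 is solvable exactly when $G$ has a positive zero. If $t\ge0$ and $G(t)\ge0$, the digits of $\lfloor t\rfloor$ satisfy $\varphi$. If the digits of an integer $J$ satisfy $\varphi$, then $G(J+\frac12)>0$, so $G$ has a positive zero. Now apply Lemmas 5 and 3. □

### 3.2 Solvability for every right-hand side

Let $\varphi(u,v)$ be a Boolean formula. Deciding the sentence

$$\forall u\ \exists v:\ \varphi(u,v)=1 \tag{6}$$

is $\Pi_2^p$-complete [18]. The difficulty in using Lemma 5 is that an arbitrary $q$ changes every offset of the circuit. We arrange that, far from the origin, the offsets act only through two affine functions on a family of sets. For these functions we use the set-splitting device of Blum and Rivest [2].

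Let $X$ consist of the literals $u_i,\bar u_i$ and one further element $*$, and put $\mu:=|X|$. For an assignment $u$, let $X(u)$ consist of $*$ and the literals that are true under $u$. We form a list of *tests* $S_J\subseteq X$, $0\le J<2^r$, each marked positive or negative.

- The positive tests are the singletons.
- The negative tests are $\emptyset$, the pairs $\{u_i,\bar u_i\}$, and one test for each $(u,v)$. The last is $X(u)$ if $\varphi(u,v)=1$ and $\emptyset$ otherwise.

Unused indices repeat the negative test $\emptyset$. We choose $r$ polynomially bounded, and an indexing in which the test, its mark and its pair $(u,v)$, if any, can be computed from $J$ in polynomial time.

Given real numbers $\alpha^i_0$ and $\alpha^i_l$ ($i=1,2$, $l\in X$), put

$$\Lambda(S):=\max_{i=1,2}\Big(\alpha^i_0+\sum_{l\in S}\alpha^i_l\Big).$$

A positive test *passes* if $\Lambda(S_J)>0$, and a negative test passes if $\Lambda(S_J)<0$.

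**Lemma 6** *(i) If Eq. 6 is true, then for every $\alpha$ some test fails. (ii) For every $u$ one can compute $\alpha$, with $\alpha^i_0=-1$ and $|\alpha^i_l|\le2\mu$, for which the only failing tests are those indexed by $(u,v)$ with $\varphi(u,v)=1$.*

**Proof.** (i) Suppose that all tests pass. Then $\alpha_0^1,\alpha_0^2<0$, and there is a partition $X=X_1\cup X_2$ with $\alpha_0^i+\alpha_l^i>0$ for $l\in X_i$. Every nonempty subset of one part has $\Lambda>0$. So each pair $\{u_i,\bar u_i\}$ meets both parts, and the part containing $*$ is some $X(u)$. By Eq. 6 this set is a negative test, a contradiction.

(ii) Put $X_1=X(u)$ and $X_2=X\setminus X_1$. Let $\alpha_l^i=2$ for $l\in X_i$, and $\alpha_l^i=-2\mu$ otherwise. Then $\Lambda(S)>0$ if $S$ is a nonempty subset of one part, and $\Lambda(S)<0$ for all other $S$. The only possible negative test of the first kind is $X(u)$. □

**Theorem 3** *(i) Deciding whether $(A,B)$ is surjective is $\Pi_2^p$-complete, both in general and for 2-critical equations. In particular, recognizing Q-matrices is $\Pi_2^p$-complete. (ii) If a polynomial algorithm solves every 2-critical equation with a surjective pair, then P $=$ NP.*

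**Proof.** *Membership.* The range of $x\mapsto Ax+B|x|$ is the union of $2^n$ polyhedral cones. Each is defined by inequalities $g^Tb\le0$ of polynomial size. If some $b$ lies outside the union, select one violated inequality for each cone. The corresponding system $g^Tb\ge1$ is feasible. It has a solution of polynomial size, because this size depends only on $n$ and the size of a single row [17, Chapter 10]. So surjectivity means that, for every $b$ of polynomial size, some sign pattern gives a feasible linear program. This is a $\Pi_2^p$ statement. It covers Q-matrices through the pair $(M+I,M-I)$.

*Construction.* For $y\in[0,2^r]$ write $J=\lfloor y\rfloor$. When $\psi(y)\ge1/16$, Lemma 4 supplies wires for $\tau=y-J$, for the indicators $\chi_l$ of $l\in S_J$, and for a bit $\kappa$ that equals 1 exactly when test $J$ is positive. With $4\mu$ distinct gates, form

$$\Sigma_i:=\sum_{l\in X}\big[(2\chi_l-1)_+-(2\chi_l-1)_+\big],\qquad i=1,2.$$

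The two gates in each bracket cancel until their offsets are changed. The outputs are

$$\Sigma_2+(\Sigma_1-\Sigma_2)_++(\kappa-\tfrac12-\tau)_+-(\tau-\tfrac12-\kappa)_+\qquad\text{and}\qquad\psi(y)-\tfrac14. \tag{7}$$

We call the last two gates in the first output the *ramps*.

Now introduce $t\in\Re^2$ and $\rho:=t_1+t_2$. Replace the input $y$ by $2^rt_1$, and multiply every constant term by $\rho$. This gives a circuit with two inputs and zero offsets. Let $M$ be its matrix from Lemma 5. Choosing $q$ amounts to inserting arbitrary offsets, and we write $G=(G_1,G_2)$ for the resulting output.

For $t\ge0$ with $\rho>0$, put $y=2^rt_1/\rho$. After division by $\rho$, the new circuit is the old one at $y$, with the inserted offsets divided by $\rho$. Hence, for fixed $q$, all wires divided by $\rho$ converge to their old values as $\rho\to\infty$, uniformly in $y$.

Let $\rho$ be large and $\psi(y)\ge1/8$. The two gates in the bracket indexed by $(i,l)$ have the same argument apart from their offsets. Both arguments are positive if $l\in S_J$, and both are negative otherwise. The bracket therefore equals the difference $\alpha_l^i$ of the two offsets in the first case, and 0 in the second. Let $\alpha_0^2$ be the offset of $G_1$, and let $\alpha_0^1-\alpha_0^2$ be the offset of the gate $(\Sigma_1-\Sigma_2)_+$. Then

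$$G_1(t)=\Lambda(S_J)+(\text{first ramp})-(\text{second ramp}). \tag{8}$$

**Case 1.** Suppose that Eq. 6 is true. The set of $q$ for which LCP$(M,q)$ is solvable is closed, being a finite union of polyhedral cones. It therefore suffices to treat $q$ with $\Lambda(S)\ne0$ for all $S\subseteq X$, since this holds outside finitely many hyperplanes.

Consider the segment $t\ge0$, $\rho=R$, with $R$ large. On it, $G_2<0$ when $\psi(y)\le1/8$, and $G_2>0$ when $\psi(y)\ge3/8$. In the remaining ranges, Eq. 7 and Eq. 8 give:

| | $\tau\in[\frac18,\frac38]$ | $\tau\in[\frac58,\frac78]$ |
|---|---|---|
| positive test | $G_1>0$ | $G_1=\Lambda(S_J)$ |
| negative test | $G_1=\Lambda(S_J)$ | $G_1<0$ |

As $y$ runs from $J$ to $J+1$, the point $G$ moves from the lower half-plane to the upper one and back. If test $J$ passes, it rises and falls on the same side of the origin. If the test fails, it rises on the right and falls on the left, and so makes one counterclockwise turn. By Lemma 6(i), the total number of turns is positive.

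Assume that Eq. 5 has no solution. Then $G$ has no zero on the triangle $t\ge0$, $\rho\le R$, so it has a continuous argument $\vartheta$ there. Since $G(0)\not\ge0$, we may take $\vartheta(0)\in(\pi/2,2\pi)$.

On the edge $t_2=0$, a point with $G_1=0\le G_2$ would solve Eq. 5. So $\vartheta$ stays in $(\pi/2,5\pi/2)$ on that edge. On the edge $t_1=0$, a point with $G_2=0\le G_1$ would solve Eq. 5, so $\vartheta$ stays in $(0,2\pi)$. At both ends of the segment $\rho=R$ we have $G_2<0$, and hence $\vartheta\in(\pi,2\pi)$. The total number of turns is therefore zero, a contradiction. Thus $M$ is a Q-matrix.

**Case 2.** For any assignment $u$, take $\alpha$ from Lemma 6(ii) and define $q(u)$ as follows. Give the first gate of bracket $(i,l)$ the offset $\alpha_l^i$. Give the two outputs the offsets $-1$ and $-\mu$. Leave all other offsets zero.

Let $t$ solve Eq. 5. Then $t\ne0$ and $G_2=\rho(\psi(y)-\frac14)-\mu\ge0$. So $\psi(y)>1/4$ and $\rho\ge4\mu$. In particular $t_1>0$, which forces $G_1=0$. The wires from Lemma 4 are unperturbed and $|\alpha_l^i|<\rho$, so Eq. 8 holds. The ramps contribute a nonnegative amount for a positive test and a nonpositive amount for a negative test. Hence test $J$ fails, and $J$ encodes a $v$ with $\varphi(u,v)=1$.

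If Eq. 6 is false, some LCP$(M,q(u))$ is therefore unsolvable. Together with Case 1 and Lemmas 5 and 3, this proves (i).

For (ii), take a formula with no variables $u$. If it is satisfiable, the constructed pair is surjective, and any solution for the right-hand side of Case 2 reveals a satisfying assignment. Running the supposed algorithm up to its time bound and checking the output decides satisfiability. □

### 3.3 Strictly copositive equations

We use two published hardness results.

**(F1)** [8, Theorem 4.1] The following problem is CLS-hard. We are given $\varepsilon\in(0,1]$ and $L\ge1$ in binary, and arithmetic circuits that evaluate a $C^1$ function $f$ and its gradient at rational points of $[0,1]^2$ in polynomial time. It is promised that $|f|\le L$, that $\|\nabla f\|_\infty\le L$, and that $\nabla f$ is $L$-Lipschitz in the maximum norm. The task is to find $t^*\in[0,1]^2$ such that, for $j=1,2$,

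$$t_j^*>0\ \Rightarrow\ \partial_jf(t^*)\le\varepsilon,\qquad t_j^*<1\ \Rightarrow\ \partial_jf(t^*)\ge-\varepsilon. \tag{9}$$

This normalization follows from [8] by subtracting $f(0)$ and adjusting $L$ and $\varepsilon$.

**(F2)** [14] Finding a fixed point of a map $[0,1]^2\to[0,1]^2$, given by a circuit of the form Eq. 4, is PPAD-hard.

Two ideas in the reduction from (F1) come from [9]. The function is replaced by a maximum of local affine models, and the resulting circuit is enforced by quadratic penalties whose multipliers carry out the chain rule. The point of the version below is that the penalty is strongly convex in all variables except the two inputs.

We call $s\in[0,1]^m$ *$\eta$-admissible at $t$* if $s_i=1$ whenever $a_i(t)>\eta$, and $s_i=0$ whenever $a_i(t)<-\eta$.

**Lemma 7** *From the data of (F1) one can compute in polynomial time a number $\eta\in(0,\varepsilon/(4L)]$ and a circuit with scalar output $\tilde f$ such that $\|\nabla_s\tilde f-\nabla f(t)\|_\infty\le\varepsilon/2$ for all $t\in[0,1]^2$ and all $s$ that are $\eta$-admissible at $t$.*

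**Proof.** Let $r$ be the least integer with $h:=2^{1-r}\le\varepsilon/(10^4L)$, and put $\eta:=Lh^2$. For $i=0,1,2$ define

$$y_{ij}:=t_j/h+i/3,\qquad d_i:=\min\{\psi(y_{i1}),\psi(y_{i2})\},\qquad t^{(i)}:=h\big(\lfloor y_{i1}\rfloor,\lfloor y_{i2}\rfloor\big).$$

Then $t^{(i)}\in[0,1]^2$ and $\|t-t^{(i)}\|_\infty\le h$. Lemma 4 gives $\|\nabla_sd_i\|_\infty\le1/h$. For each $j$, at most one $i$ has $\psi(y_{ij})<1/6$. So some $i$ has $d_i\ge1/6$.

When $d_i\ge1/16$, the construction of Lemma 4, applied to the digits of both coordinates, supplies $t^{(i)}$ and the bits of fixed-point numbers $f_i\in\Re$, $g_i\in\Re^2$ with

$$|f_i-f(t^{(i)})|\le\eta,\qquad\|g_i-\nabla f(t^{(i)})\|_\infty\le Lh.$$

For a bit $\beta$ and $|\xi|\le1/2$, the product $\beta\xi$ equals $(\xi+2\beta-1)_+-\beta$, and the argument of this gate has modulus at least $1/2$. We can thus build a wire $\ell_i$ that equals $f_i+g_i^T(t-t^{(i)})$ when $d_i\ge1/16$. In that case all its gates have $|a|\ge1/2>\eta$, so $\nabla_s\ell_i=g_i$ for admissible $s$. Taylor's formula gives

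$$|\ell_i-f(t)|\le4\eta,\qquad\|g_i-\nabla f(t)\|_\infty\le2Lh.$$

Set

$$\phi_i:=\min\{\ell_i+\varepsilon hd_i/4,\ 224L(d_i-\tfrac18)\},\qquad\tilde f:=\max\{\max\{\phi_0,\phi_1\},\phi_2\}.$$

If $d_i\ge1/7$, the first entry of the minimum is at most $2L$ and the second is at least $4L$. So $\phi_i$ and $\nabla_s\phi_i$ are those of the first entry, and

$$\|\nabla_s\phi_i-\nabla f(t)\|_\infty\le2Lh+\varepsilon/4\le\varepsilon/2. \tag{10}$$

Using an index with $d_i\ge1/6$, we get $\tilde f\ge f(t)+\varepsilon h/24-4\eta$.

If $d_i<1/7$, then $\phi_i\le f(t)+\varepsilon h/28+4\eta$. This follows from the first entry when $d_i\ge1/16$, and from the second otherwise. For such $i$ we have $\tilde f-\phi_i\ge\varepsilon h/168-8\eta>2\eta$.

By admissibility at the two maximum gates, $\nabla_s\tilde f$ is a convex combination of those $\nabla_s\phi_i$ with $\phi_i\ge\tilde f-2\eta$. All of these have $d_i\ge1/7$, so Eq. 10 finishes the proof. □

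For a circuit with two inputs, we now regard $t$, $z$ and a new vector $z'\in\Re^m$ as independent variables. With weights $w_i\ge W>0$, define

$$P(t,z,z'):=\sum_{i=1}^mw_i\Big[\tfrac12(z_i-z_i'-a_i)^2+z_iz_i'\Big],\qquad a:=c+Ut+Nz. \tag{11}$$

Let $P^0$ and $z^0(t)$ denote $P$ and $z(t)$ with $c$ replaced by 0. Put $E:=(I-|N|)^{-1}\ge0$. Since $|z-z(t)|\le|z-a_+|+|N|\,|z-z(t)|$, we have

$$|z-z(t)|\le E\,|z-a_+|. \tag{12}$$

**Lemma 8** *(i) Let $v\in\Re^m$ satisfy $\|EE^T|v|\|_\infty\le W\eta$, and suppose that*

$$0\le z\perp\nabla_zP+v\ge0,\qquad0\le z'\perp\nabla_{z'}P\ge0.$$

*Then $\nabla_tP=\nabla_s(v^Tz)$ for some $s$ that is $\eta$-admissible at $t$. If $v=0$, then also $z=z(t)$.*

*(ii) On the nonnegative orthant, $P^0\ge0$ and $\|z-z^0(t)\|^2\le4\|E\|^2P^0/W$. If $P^0=0$ and $t=0$ there, then $z=z'=0$.*

*(iii) Given $W$, the weights can be chosen in polynomial time with the following property. If the $(z,z')$ block of a matrix $M$ of order $2+2m$ is the Hessian of $P$ in $(z,z')$, then one can compute in polynomial time a positive diagonal $D$ with $\|DMD-M_2\|\le\delta/4$.*

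**Proof.** (i) Put $\lambda_i:=w_i(a_i+z_i'-z_i)$ and $\nu:=v+N^T\lambda$. Differentiation gives

$$\partial_{z_i}P+v_i=w_i(z_i-a_i)+\nu_i,\qquad\partial_{z_i'}P=w_i(z_i'+a_i),\qquad\nabla_tP=U^T\lambda.$$

The hypotheses therefore say that $z_i=(a_i-\nu_i/w_i)_+$ and $z_i'=(-a_i)_+$. Hence

$$\lambda_i=w_i\big[(a_i)_+-(a_i-\nu_i/w_i)_+\big]=s_i\nu_i$$

for some $s_i\in[0,1]$. With $\pi_i:=|\nu_i|/w_i$, we can take $s_i=1$ if $a_i>\pi_i$, and $s_i=0$ if $a_i<-\pi_i$. For $S=diag\{s_1,\dots,s_m\}$ we obtain $\nu=(I-N^TS)^{-1}v$, and so

$$\nabla_tP=U^TS(I-N^TS)^{-1}v=\nabla_s(v^Tz).$$

Moreover $|\nu|\le E^T|v|$ and $|z-a_+|\le\pi$. By Eq. 12,

$$|a-a(t)|+\pi\le|N|E\pi+\pi=E\pi\le\eta e.$$

Thus $s$ is $\eta$-admissible. If $v=0$, then $\pi=0$, and Eq. 12 gives $z=z(t)$.

(ii) For $z_i,z_i'\ge0$ we have $|z_i-(a_i)_+|\le\min\{z_i,z_i'\}+|z_i-z_i'-a_i|$. The square of the right side is at most four times the bracket in Eq. 11. Now apply Eq. 12 with $c=0$. If $P^0=0$ and $t=0$, then $z=z^0(0)=0$, so $a=0$ and $z'=0$.

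(iii) Enlarge $W$ to a perfect square, and take $w_i=WK^{2(m-i)}$ with $K$ an integer. In the variables $\hat z_i=\sqrt{w_i}\,z_i$ and $\hat z_i'=\sqrt{w_i}\,z_i'$,

$$P^0(0,z,z')=\tfrac12\|\hat z\|^2+\tfrac12\|\hat z'\|^2-(\hat z-\hat z')^T\hat N\hat z+\tfrac12\|\hat N\hat z\|^2,\qquad\hat N_{ij}=K^{j-i}N_{ij}.$$

A value $K$ of polynomial size puts this Hessian within $\delta/8$ of the identity. Scaling the first two rows and columns by a small number of polynomial size completes the proof. □

**Theorem 4** *Solving Eq. 1 for strictly copositive pairs is PPAD-complete. If $M$ in Eq. 2 is also required to be symmetric, the problem is CLS-complete. Both statements remain true for 2-critical equations.*

**Proof.** *Membership.* The number $\gamma:=\min\{z^TMz:z\ge0,\ e^Tz=1\}$ is positive and has polynomial size [19]. So we can compute $R>\|q\|_\infty/\gamma$. Let $\Pi$ be the projection onto $[0,R]^n$. Any solution of

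$$z=\Pi(z-Mz-q) \tag{13}$$

satisfies $z^T(Mz+q)\le0$, and hence $e^Tz\le\|q\|_\infty/\gamma<R$. It therefore solves Eq. 2. Eq. 13 is solvable by Brouwer's theorem, and finding a solution is in PPAD [7]. For symmetric $M$, it is the KKT system of a box-constrained quadratic program, which is in CLS [9].

*CLS-hardness.* Take the circuit of Lemma 7 and precede it by two gates, numbered 1 and 2, that compute $\bar t_j=t_j-(t_j-1)_+$. Let $G$ be the output wire. Choose $W$ as in Lemma 8(i) with $v=V^T$, and weights as in Lemma 8(iii). Put

$$\Psi(t,z,z'):=c^0+U^0t+Vz+P(t,z,z')+\tfrac\varepsilon8\|t\|^2.$$

Let $M$ be the Hessian of $\Psi$ and $q:=\nabla\Psi(0)$. By Lemma 8(ii), $M$ is strictly copositive. The scaling in Lemma 8(iii) preserves this property and symmetry, so Lemma 3 gives a 2-critical equation of the required kind.

Let $(t,z,z')$ solve LCP$(M,q)$. By Lemma 8(i), $\nabla_t\Psi=\nabla_sG+\varepsilon t/4$ for an $\eta$-admissible $s$. By the chain rule and Lemma 7, the $j$-th entry of $\nabla_sG$ is $(1-s_j)g_j$, where $\|g-\nabla f(\bar t)\|_\infty\le\varepsilon/2$. Thus

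$$0\le t_j\perp(1-s_j)g_j+\varepsilon t_j/4\ge0,\qquad j=1,2.$$

**Case 1.** If $t_j<1-\eta$, then $s_j=0$. So $g_j\ge-\varepsilon/4$, and $g_j\le0$ when $t_j>0$. Put $t_j^*:=t_j$.

**Case 2.** If $t_j\ge1-\eta$, then $(1-s_j)g_j=-\varepsilon t_j/4<0$, so $g_j<0$. Put $t_j^*:=1$.

We have $\|t^*-\bar t\|_\infty\le\eta$, and so $\|g-\nabla f(t^*)\|_\infty\le\varepsilon/2+L\eta\le3\varepsilon/4$. Hence $t^*$ satisfies Eq. 9, and (F1) applies.

*PPAD-hardness.* Precede the circuit of (F2) by the same two gates, so that $G(t)\in[0,1]^2$ for all $t\ge0$. Choose $W>4\|V\|^2\|E\|^2$ and weights as in Lemma 8(iii). Let $M$ and $q$ be the linear and constant parts of the affine map

$$(t,z,z')\mapsto\nabla P+(t-c^0-U^0t-Vz,\ 0,\ 0).$$

At a solution of LCP$(M,q)$, Lemma 8(i) with $v=0$ gives $z=z(t)$ and $\nabla_tP=0$. So $0\le t\perp t-G(t)\ge0$, which means $t=G(t)_+=G(t)$. This is a fixed point of the given map.

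It remains to check strict copositivity. For $t\ge0$ we have $z(Rt)/R\to z^0(t)$ as $R\to\infty$. Since $G$ is bounded, $U^0t+Vz^0(t)=0$. Lemma 8(ii) then gives $\|U^0t+Vz\|^2\le P^0$ on the nonnegative orthant. There the quadratic form of $M$ satisfies

$$2P^0+\|t\|^2-t^T(U^0t+Vz)\ge\tfrac32P^0+\tfrac12\|t\|^2,$$

and the right side vanishes only at the origin. Lemmas 8(iii) and 3 finish the proof. □

**Corollary 1** *Let $M$ be symmetric and consider $\frac12z^TMz+q^Tz$. (i) For strictly copositive $M$, a KKT point on $z\ge0$ can be found in polynomial time if $M$ has at most one nonpositive eigenvalue. The problem is CLS-complete if two are allowed. (ii) Finding a KKT point on $[0,1]^n$ is CLS-complete even if $M$ has at most two nonpositive eigenvalues.*

**Proof.** KKT points on $z\ge0$ are the solutions of LCP$(M,q)$, and strictly copositive pairs are surjective by Eq. 13. So (i) follows from Theorem 1, applied to $(M+I,M-I)$, and Theorem 4. For (ii), pass from the hard instances of Theorem 4 to Eq. 13 and rescale the box. □

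## 4 Final Remarks

For surjective pairs, the singular value condition can be dropped in one direction without losing polynomial solvability. Unless P $=$ NP, it cannot be dropped in two, even by an arbitrarily small amount. After multiplication by $\tilde A^{-1}$, each subproblem in Eq. 3 satisfies the assumption of [11], so the smoothing Newton method can serve as an inner solver. The polynomial bound in Theorem 1, however, relies on [12].

The hardness results concern exact solutions and use numbers of polynomial size but widely different magnitudes. They do not exclude fast methods for low accuracy or well-scaled data. They also do not cover pairs for which Eq. 1 has a *unique* solution for every $b$. Theorem 1 solves such equations when the defect is at most 1, and we leave open whether they are polynomially solvable for every fixed defect.
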